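# On Irrelevant Predictors and Non-linear Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The structural dimension of a regression can sometimes be lowered by a diffeomorphism of the predictor space. We ask whether it is safe to pass to the central subspace before looking for such a transformation. Working at the population level, with exact sufficiency and predictors that have a positive density, we show that it is not. For every $d\ge4$ there is a regression on $d$ predictors whose dimension no diffeomorphism can lower, but which can be made one-dimensional once a single noise predictor is appended. In other regressions nothing is gained until a prescribed number of noise predictors is present. Our main result limits the phenomenon: for any response with structural dimension $d\ge1$, whatever can be achieved with irrelevant predictors can be achieved with $2d-1$ of them. Some regressions need $\lfloor(d-3)/4\rfloor$, so the linear order is exact.

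## 1 Introduction

Let $Y$ be a real response and $X\in\mathbb R^p$ a predictor vector. We assume throughout that $X$ has an everywhere positive density. A subspace $S$ is a dimension-reduction subspace (DRS) if $Y\perp\!\!\!\perp X\mid P_SX$, where $P_S$ is the orthogonal projection on $S$. Under our assumption there is a smallest DRS, the central DRS $S_{Y|X}$ (Cook 1994). Its dimension $d_{Y|X}$ is the structural dimension.

Chiaromonte and Cook (1997) describe two ways of simplifying a regression. The first, on which their graphical procedures rest, is to discard irrelevant directions. Their Proposition 2.7 shows that replacing $X$ by its projection on a DRS leaves the central DRS unchanged. The second, raised in their closing discussion, is to seek a non-linear $\eta:\mathbb R^p\to\mathbb R^p$ that loses no information and has $d_{Y|\eta(X)}<d_{Y|X}$.

It is natural to discard first and transform afterwards. *Can the discarded directions have been of use to the transformation, and if so, how many should be kept?* We answer the first part, and the second up to a constant factor, for transformations that are diffeomorphisms.

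Coordinatewise transformations for dimension reduction were studied by Wang, Guo, Zhu and Xu (2014), and general invertible ones by Zhang, Zhang and Hinkle (2019). The idea that extra input variables make invertible maps more flexible appears in Dupont, Doucet and Teh (2019). Verdière, Prieur and Zahm (2025), whose work is closest to ours in purpose, use it to learn low-dimensional features. To our knowledge, these works do not determine how the exactly attainable dimension depends on the number of extra variables.

Section 2 sets up the problem and shows what one irrelevant predictor can do. Section 3 concerns the number that can be useful. Section 4 contains discussion, and the proofs are collected in Section 5.

## 2 Transformed dimension and irrelevant predictors

By a diffeomorphism we mean a $C^\infty$ bijection with a $C^\infty$ inverse. Such a map loses no information, whatever the response. It also preserves positivity of the density, and hence existence of the central DRS. This setting differs from that of Lee, Li and Chiaromonte (2013), where a reduction need not be part of a coordinate system.

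**Definition 2.1** *The transformed dimension of the regression of $Y$ on $X$ is*
$$\delta(Y|X)=\min_\eta\ d_{Y|\eta(X)},$$
*where $\eta$ ranges over the diffeomorphisms of $\mathbb R^p$.*

Write $d=d_{Y|X}$, and let $U\in\mathbb R^d$ hold the coordinates of $P_{S_{Y|X}}X$ in some basis. Call $Z\in\mathbb R^k$ a vector of *irrelevant predictors* if $(U,Z)$ has a positive density and $Y\perp\!\!\!\perp Z\mid U$. Independent normal noise is one example. The remaining coordinates of any DRS of dimension $d+k$ are another.

**Proposition 2.1** *The number $\delta_k=\delta(Y|U,Z)$ depends only on $k$ and on the conditional distribution of $Y|U$. Moreover, $d\ge\delta_0\ge\delta_1\ge\cdots$.*

We call $(\delta_k)$ the *profile* of the regression and write $\delta_\infty$ for its final value. Transforming the original predictor attains $\delta_{p-d}$, while discarding first attains $\delta_0$.

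### 2.1 A cubic regression

Take $2n+2$ predictors $\xi,y\in\mathbb R^n$ and $s,z\in\mathbb R$. Let $Y=\mu+\varepsilon$, where $\varepsilon$ is an independent standard normal error and
$$\mu=s\,\xi'y+(|\xi|^2-1)\,z. \tag{1}$$
Append one irrelevant predictor $t$, and set
$$\tilde y=y+t\xi,\qquad u=\xi'\tilde y-t,\qquad v=z-st. \tag{2}$$
Together with $\xi$ and $s$ these are new coordinates, because $t=\xi'\tilde y-u$, $y=\tilde y-t\xi$ and $z=v+st$. In these coordinates
$$\mu=su+(|\xi|^2-1)\,v,$$
which involves only $n+3$ variables.

**Proposition 2.2** *For odd $n\ge3$, regression (1) has $\delta_0=d=2n+2$, and $\delta_k=n+3$ for every $k\ge1$.*

Without the irrelevant predictor, then, no diffeomorphism removes even one dimension. With it, three elementary substitutions remove nearly half. The obstacle is the tangent bundle of a sphere, which Hochster (1972) used in the same spirit for cancellation in polynomial rings. For other polynomials that become equivalent only after a variable is added, see Poloni (2015).

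### 2.2 The largest possible gain

**Proposition 2.3** *For every $d\ge4$ there is a smooth $\mu:\mathbb R^d\to\mathbb R$ without critical points such that the regression $Y=\mu(U)+\varepsilon$ has $\delta_0=d$ and $\delta_1=1$.*

Here one noise predictor allows an otherwise irreducible regression to be shown in full in a two-dimensional plot. The proposition is a short consequence of classical results on contractible manifolds, beginning with Whitehead (1935).

## 3 The number of useful irrelevant predictors

### 3.1 Possible profiles

The preceding examples might suggest that one irrelevant predictor is always enough, or that further ones bring diminishing returns. Neither is true. By a *polynomial logit regression* we mean one with $Y\in\{0,\dots,q\}$ in which each log odds $\log\{\Pr(Y=i|U)/\Pr(Y=0|U)\}$ is a polynomial in $U$.

**Proposition 3.1** *Let $0=b_0\le b_1\le\cdots$ be any bounded sequence of integers. There is a polynomial logit regression, of some structural dimension $d$, with $\delta_k=d-b_k$ for every $k$.*

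The first gain can also be delayed for a number of steps proportional to $d$.

**Proposition 3.2** *For all $r\ge1$ and $d\ge4r+3$ there is a polynomial logit regression of structural dimension $d$ with $\delta_k=d$ for $k<r$ and $\delta_k=d-1$ for $k\ge r$.*

These constructions adapt the familiar use of Stiefel manifolds as a source of stably trivial bundles (Raynaud 1968, James 1976).

### 3.2 A bound for all regressions

The next proposition is our main result. It places no condition on the distribution of $Y|U$, not even continuity.

**Proposition 3.3** *Let $j\le d$. If $\delta_N\le j$ for some $N$, then $\delta_{d+j}\le j$.*

If $\delta_\infty=d$, the profile is constant. Otherwise we may take $j=\delta_\infty\le d-1$. Together with Proposition 3.2, this gives the following.

**Corollary 3.1** *For $d\ge1$, let $N(d)$ be the least $k$ such that $\delta_k=\delta_\infty$ for every regression of structural dimension $d$. Then*
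$$\lfloor(d-3)/4\rfloor\le N(d)\le 2d-1.$$

We also obtain a counterpart, for transformed dimension, of Chiaromonte and Cook's Proposition 2.7.

**Corollary 3.2** *Let $X$ have a positive density on $\mathbb R^p$, and let $S$ be any DRS with $\dim S\ge3d_{Y|X}-1$. Then $\delta(Y|P_SX)=\delta(Y|X)$, where $P_SX$ is expressed in a basis of $S$.*

However large $p$ is, irrelevant directions can therefore be discarded until $3d-1$ dimensions remain. It does not matter which irrelevant directions are retained.

The closest mathematical precedent for Proposition 3.3 is the stable equivalence theorem of Mazur (1961b), from which we borrow an infinite repetition argument. Meigniez (2002) gives related results for submersions. In our problem every map must preserve an arbitrary measurable function, the conditional law, whose level sets need not be manifolds.

## 4 Discussion

The central DRS retains all the information about the response, but it may leave too little room for a change of coordinates. The additional room required grows at most linearly with the structural dimension, and this rate is attained.

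The phenomenon does not occur in every regression. Suppose a smooth mean function with additive independent error has an isolated critical point. After $k$ irrelevant predictors are appended, the critical set has a component of dimension $k$. That component must contain a copy of $\mathbb R^{d+k-\delta_k}$, so $\delta_k=d$.

Our results concern exact sufficiency, and we make no claim about estimation. Approximation behaves differently. For instance, $(u,t)\mapsto(\mu(u)+\epsilon t,u)$ is a diffeomorphism whose first coordinate is close to any given smooth mean function $\mu$.

We have not determined the constant in Corollary 3.1. Nor do we know whether $d+j$ in Proposition 3.3 can be replaced by a function of $j$ alone.

## 5 Justifications

### 5.1 A pointwise formulation

Let $f(u)$ be the law of $Y|U=u$, viewed as a measurable map into the separable metric space of laws on $\mathbb R$. A law $\lambda$ is the *approximate limit* of $f$ at $u$ if each set $\{\mathrm{dist}(f,\lambda)>\epsilon\}$ has Lebesgue density zero at $u$. The *precise version* of $f$ equals the approximate limit where this exists, and a special symbol elsewhere.

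The precise version equals $f$ almost everywhere (Federer 1969, 2.9.13), and everywhere if $f$ is continuous. It is unaffected by changes to $f$ on a null set. Passing to it commutes with diffeomorphisms and with appending unused variables, since both operations preserve the property of having density zero. From now on $f$ is the precise version.

**Lemma 5.1** *For $j\le d$, we have $\delta_k\le j$ if and only if there are a diffeomorphism $\eta=(\Pi,\Theta):\mathbb R^d\times\mathbb R^k\to\mathbb R^j\times\mathbb R^{d+k-j}$ and a map $g$ on $\mathbb R^j$ with*
$$g(\Pi(u,t))=f(u)\quad\text{for all }(u,t). \tag{3}$$
*The map $g$ can be taken to be a precise version.*

**Proof:** Suppose $\delta_k\le j$. After a linear change, the first $j$ transformed coordinates span a DRS. Positivity of the density gives (3) almost everywhere, with $g$ the conditional law given these coordinates. Passing to precise versions gives it everywhere. Conversely, (3) makes the law of $Y|(U,Z)$ a measurable function of $\Pi(U,Z)$. $\square$

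Proposition 2.1 follows, since we can take $\eta$ to be the identity, or extend a given $\eta$ by the identity on a new coordinate.

The lemma does not use minimality of $U$. In each example below we let $U$ be the full list of $d$ predictors. The conclusion $\delta_0=d$ then also shows that the structural dimension is $d$. In each example $f$ is a continuous one-to-one function of a smooth map $F$, either the mean or the vector of log odds. So (3) says that $F$ depends on only the first $j$ new coordinates.

### 5.2 Results for one irrelevant predictor

**Proof of Proposition 2.2:** Setting the derivatives of (1) to zero gives the critical set
$$C=\{|\xi|=1,\ \xi'y=0,\ s=z=0\}.$$
This is the tangent bundle of $S^{n-1}$, embedded with codimension 4.

If $\delta_k\le j$, then $\eta$ carries $C\times\mathbb R^k$ onto $C'\times\mathbb R^{d+k-j}$, where $C'\subset\mathbb R^j$ is the critical set of the reduced mean. Thus $C'$ is a manifold of dimension $j-4$ with the homotopy type of $S^{n-1}$. Hence $j\ge n+3$, and (2) attains this value for $k\ge1$.

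Suppose $k=0$ and $j<d$. Translation in the last new coordinate is then an isotopy of $C$ that moves the compact zero section off itself. This is impossible, because the zero section has self-intersection number $\chi(S^{n-1})=2$. $\square$

**Proof of Proposition 2.3:** We use the following classical fact. For each $d\ge4$ there is a smooth contractible open manifold $W$ of dimension $d-1$, not simply connected at infinity, with $W\times\mathbb R$ diffeomorphic to $\mathbb R^d$. For $d=4$, take Whitehead's manifold (Whitehead 1935, McMillan 1961). For $d\ge5$, take the interior of a compact contractible manifold whose boundary is not simply connected (Mazur 1961a, Kervaire 1969), and apply Stallings (1962).

Let $\mu$ be the projection $\mathbb R^d\cong W\times\mathbb R\to\mathbb R$. With one more variable $t$, the pairs $(w,t)\in W\times\mathbb R$ admit Euclidean coordinates, and $\mu$ completes them to coordinates on $\mathbb R^{d+1}$. So $\delta_1=1$.

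If $\delta_0<d$, the level set $W$ is diffeomorphic to $W'\times\mathbb R$, where $W'$ is a contractible manifold of dimension at least 2. Such a $W'$ has one end, so it contains arbitrarily large compact sets $K$ with connected complement. The complement of $K\times[-a,a]$ is the union of the two open sets
$$((W'\setminus K)\times\mathbb R)\cup(W'\times\{\pm t>a\}).$$
Each is homotopy equivalent to $W'$, and their intersection is connected. By van Kampen's theorem the union is simply connected. Thus $W$ is simply connected at infinity, a contradiction. $\square$

### 5.3 Results on profiles

We use finitely many polynomials $h_i$ on $\mathbb R^n$ and polynomial $r_i\times m$ matrices $A_i(\xi)$ with these properties:

- The sets $\{h_i>-1\}$ are pairwise disjoint, and $A_i$ has rank $r_i$ on $\{h_i>-1\}$.
- The set $K_i=\{h_i=0\}$ is nonempty, and $\nabla h_i\ne0$ on it.
- Only the first $m_i$ columns of $A_i$ can be nonzero.

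The predictors are $\xi\in\mathbb R^n$, $y\in\mathbb R^m$, and, for each $i$, $s_i\in\mathbb R^{r_i}$ and $z_i\in\mathbb R$. Let $d$ be their total number. The vector $F$ of log odds consists of $\xi$, the $s_i$, and the polynomials
$$s_i'A_i(\xi)y+h_i(\xi)z_i. \tag{4}$$
With $k$ irrelevant predictors $t$, put $w=(y,t)$ and pad each $A_i$ with zero columns. Let $j_k$ be the least rank of a smooth subbundle $E$ of $\mathbb R^n\times\mathbb R^{m+k}$ whose fibre at $\xi$ contains the rows of $A_i(\xi)$ whenever $\xi\in K_i$. Clearly $j_k\ge\max r_i$.

**Lemma 5.2** $\delta_k=d-m+j_k$.

**Proof:** Given $E$, the matrix $A_i(I-P_E)$ vanishes on $K_i$, so it equals $h_iB_i$ with $B_i$ smooth. Then (4) equals
$$s_i'A_iP_Ew+h_i\tilde z_i,\qquad \tilde z_i=z_i+s_i'B_iw.$$
Both $E$ and $E^\perp$ have global smooth frames, since $\mathbb R^n$ is contractible. Take as coordinates $\xi$, the $s_i$, the $\tilde z_i$, and the components of $w$ in these frames. Then $F$ uses only $d-m+\operatorname{rank}E$ of them.

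Conversely, an optimal transformation supplies $d+k-\delta_k$ pointwise independent smooth vector fields that annihilate $F$. Each such field $v$ has zero components along $\xi$ and the $s_i$, and satisfies
$$s_i'A_iv_w+h_iv_{z_i}=0.$$
At $s_i=0$ this gives $v_{z_i}=0$, first off $K_i$ and then everywhere by continuity. For $\xi\in K_i$, put $s_i=\epsilon\sigma$, divide by $\epsilon$, and let $\epsilon\to0$. Since $\sigma$ is arbitrary, $A_iv_w=0$ at $s_i=0$.

Now restrict the fields to the set where all variables other than $\xi$ vanish. They span a subbundle of $\mathbb R^n\times\mathbb R^{m+k}$. Its orthogonal complement qualifies as $E$ and has rank $\delta_k-d+m$. $\square$

**Lemma 5.3** *Let $j\le m$. Suppose that for each $i$, either $m_i\le j$, or both $r_i\le j$ and $m_i+r_i\le m+k$. Then $j_k\le j$.*

**Proof:** Start with the constant bundle $\mathbb R^j$, which serves for indices of the first kind. For any other index, orthonormalize the rows of $A_i$ on $\{h_i>-1\}$ to obtain $a_1(\xi),\dots,a_{r_i}(\xi)$. Rotate through a right angle in each of the mutually orthogonal planes spanned by $a_q(\xi)$ and $e_{m_i+q}$. Follow this by a fixed path of rotations carrying the span of the $e_{m_i+q}$ into $\mathbb R^j$.

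We obtain a smooth family of rotations $R(\xi,\tau)$ such that $R(\xi,0)=I$ and $R(\xi,1)$ maps the rows of $A_i$ into $\mathbb R^j$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes below $-1/2$ and has $\chi(0)=1$. On $\{h_i>-1\}$, replace the fibre by $R(\xi,\chi(h_i(\xi)))^{-1}\mathbb R^j$. These modifications have disjoint supports. $\square$

For the lower bound, all cohomology has coefficients mod 2. A map into $S^{q-1}$, $q\ge2$, is called *detectable* if it is nonzero on $H^{q-1}$. An example is the first row of the reflection $I-2vv'$, viewed as a map $\mathbb{RP}^{q-1}\to S^{q-1}$. It is detectable because $-e_1$ is a regular value with exactly one preimage.

**Lemma 5.4** *Let $K\subset\mathbb R^n$ be a compact submanifold. Let $a_1,\dots,a_r:K\to\mathbb R^q$ be continuous and pointwise independent, with $a_1/|a_1|$ detectable. If $0\le l<r$, every subbundle $E$ of $\mathbb R^n\times\mathbb R^{q+l}$ containing these vectors over $K$ has rank at least $q$.*

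**Proof:** A vector bundle with a nowhere zero section over a subspace has a relative mod 2 Euler class, obtained by pulling back the Thom class. Adding a second bundle multiplies this class by the top Stiefel–Whitney class of that bundle (Kervaire 1957).

Let $\gamma$ be the tautological line bundle on $\mathbb{RP}^l$, and let $\omega=w_1(\gamma)$. The formula $\lambda\mapsto\sum_{i\le l+1}\lambda_ia_i(\xi)$ defines a nowhere zero section of $\mathrm{Hom}(\gamma,E)$ over $K\times\mathbb{RP}^l$. Write $e(E)\in H^*((\mathbb R^n,K)\times\mathbb{RP}^l)$ for its relative Euler class. Since $E^\perp$ is trivial,
$$e(\mathbb R^{q+l})=e(E)\,\omega^{\,q+l-\operatorname{rank}E}. \tag{5}$$

First take $E=\mathbb R^q$. By the Künneth formula and $\omega^{l+1}=0$, the right side is $e_0\times\omega^l$, where $e_0\in H^q(\mathbb R^n,K)$ is the relative Euler class of $a_1$. The class $e_0$ is the coboundary of the class pulled back from $S^{q-1}$ by $a_1/|a_1|$. It is nonzero because this map is detectable and $\mathbb R^n$ is contractible.

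So the left side of (5) is nonzero. For any $E$, the exponent in (5) is therefore at most $l$. $\square$

**Proof of Proposition 3.1:** Choose $L\ge1$ such that $b_k=b_L$ for $k\ge L$. For $0\le i\le L$ put
$$m=L+1+2b_L,\qquad m_i=m-b_i,\qquad r_i=i+1+b_i.$$
Then $r_i\le r_L=m_L\le m_i$. Let $\xi$ consist of a scalar $\lambda$ and the entries of free $r_i\times m_i$ matrices $A_i$, which we pad with zeros. Set
$$h_i=\det(A_iA_i')\{1-(\lambda-2i)^2\}-1.$$
On $\{h_i>-1\}$ we have $|\lambda-2i|<1$ and $A_i$ has full rank. Scaling $A_i$ shows that $\nabla h_i\neq0$ on $K_i$. So the required properties hold.

Let $k\le L$. If $i\ge k$ then $m_i\le m_k$. If $i<k$ then $r_i\le m_k$ and $m_i+r_i=m+i+1\le m+k$. Lemma 5.3 gives $j_k\le m_k$.

The set $K_k$ contains the Stiefel manifold defined by $\lambda=2k$, $A_kA_k'=I$, and $A_i=0$ for $i\ne k$. The first row of $A_k$ is detectable there, as we see by substituting the first $r_k$ rows of $I-2vv'$. Lemma 5.4, with $q=m_k$ and $l=k+b_k<r_k$, gives $j_k\ge m_k$.

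For $k>L$ we have $m_L=r_L\le j_k\le j_L=m_L$. Lemma 5.2 now gives $\delta_k=d-b_k$ for all $k$. $\square$

**Proof of Proposition 3.2:** Use a single index, with $m=r+1$ and $n=d-2r-2\ge2r+1$. Write $\xi=(\zeta,\lambda)\in\mathbb R^{n-1}\times\mathbb R$, and embed $\mathbb{RP}^r$ in $\mathbb R^{n-1}$ by Whitney's theorem.

On this copy of $\mathbb{RP}^r$, approximate the first $r$ rows of $I-2vv'$ by a polynomial matrix $A(\zeta)$. If the approximation is close enough, $A$ has rank $r$ there and its normalized first row remains detectable. Put $h=\lambda\det(AA')-1$. The required properties hold, and $\{h=0\}$ contains the graph of $1/\det(AA')$ over $\mathbb{RP}^r$.

For $k<r$, Lemma 5.4 gives $j_k=m$. For $k\ge r$, Lemma 5.3 gives $j_k=r=m-1$. Apply Lemma 5.2. $\square$

### 5.4 The bound for all regressions

Fix $g$ and $\eta$ as in Lemma 5.1, with $k=N$. Write $A=\mathbb R^d$ and $B=\mathbb R^j$. Give a point $(x,t)\in A\times\mathbb R^a$ the *label* $f(x)$, and a point $(b,t)\in B\times\mathbb R^a$ the label $g(b)$.

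A smooth map between open subsets of such spaces is *faithful* if it preserves labels. This is a condition on its first component only. A faithful open embedding of one of these spaces into itself is *extendable* if, on each compact set, it agrees with some faithful diffeomorphism of the whole space.

We must construct a faithful diffeomorphism $A\times\mathbb R^{j+d}\to B\times\mathbb R^{2d}$.

**Lemma 5.5** *Let $M$ be one of the labelled spaces, $O\subset M$ open, and $K\subset O$ compact. Let $\phi_\tau:O\to M$, $0\le\tau\le1$, be a smooth path of faithful open embeddings. If $\phi_0$ is the restriction of a faithful diffeomorphism of $M$, then $\phi_1$ agrees on $K$ with a faithful diffeomorphism of $M$.*

**Proof:** Let $V_\tau$ be the velocity field on $\phi_\tau(O)$, and let $\rho$ be a bounded measurable function of the label. In the sense of distributions,
$$\partial_\tau(\rho\circ\phi_\tau)=(V_\tau\rho)\circ\phi_\tau,$$
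so $V_\tau\rho=0$. Multiply $V_\tau$ by a smooth cutoff that is compactly supported in the track of $O$ and equals one on the track of $K$. The resulting field still annihilates $\rho$.

By the same identity, its flow $\Phi_\tau$ preserves $\rho$ almost everywhere. Countably many such $\rho$ separate labels, and labels are precise versions, so $\Phi_\tau$ preserves labels everywhere. Finally, $\phi_1=\Phi_1\circ\phi_0$ on $K$. $\square$

The next lemma is Mazur's repetition argument, adapted to labels.

**Lemma 5.6** *Let $\alpha:M\to M'$ and $\beta:M'\to M$ be faithful open embeddings such that $\beta\alpha$ and $\alpha\beta$ are extendable. Then there is a faithful diffeomorphism $M\to M'$.*

**Proof:** Let $M_\infty$ be the direct limit of $M\to M'\to M\to\cdots$. It is a labelled smooth manifold. By symmetry, it suffices to find a faithful diffeomorphism $M\to M_\infty$.

Put $e=\beta\alpha$. The limit is the increasing union of the images of faithful open embeddings $\iota_n:M\to M_\infty$, with $\iota_{n+1}e=\iota_n$. Let $D_n\subset M$ be the closed ball of radius $n$.

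Start with $\psi_0=\mathrm{id}$ and $O_{-1}=\emptyset$. Recursively choose a bounded open set $O_n$ containing $e(O_{n-1})$, $\psi_n(D_n)$, and $e^{i}(D_n)$ for $0\le i\le n$. Choose a faithful diffeomorphism $\phi_n$ equal to $e$ on $O_n$, and put $\psi_{n+1}=\phi_n\psi_n$.

The sets $\psi_n^{-1}(O_n)$ increase to $M$, and the embeddings $\iota_n\psi_n$ on these sets extend one another. The $n$th image contains $\iota_i(D_n)$ for every $i\le n$, so the images exhaust $M_\infty$. The union of these embeddings is the required map. $\square$

Let $C,D\in\{A,B\}$. A *link* from $C$ to $D$ is a faithful map $\pi:C\times\mathbb R^a\to D$, for any $a\ge0$, that is a submersion at every point of $C\times\{0\}$. Write $\pi_0\sim\pi_1$ if two links can be joined by a smooth path of links, after appending unused auxiliary variables and renumbering the auxiliary variables. This is an equivalence relation. It is respected by the product
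$$(\rho*\pi)(x,s,t)=\rho(\pi(x,s),t).$$
The first component of a faithful open embedding $\alpha$ is a link, which we denote by $[\alpha]$.

**Lemma 5.7** *(a) For composable faithful open embeddings, $[\beta\alpha]\sim[\beta]*[\alpha]$.*

*(b) For every link $\Pi$ from $C$ to $D$ there is a faithful open embedding $\alpha:C\times\mathbb R^{\dim D}\to D\times\mathbb R^{\dim C}$ with $[\alpha]\sim\Pi$.*

**Proof:** (a) Write $\alpha=(\pi,\theta)$ and $\rho=[\beta]$. Use the path $\rho(\pi,\theta+\tau t)$, followed by $\rho(\pi,(1-\tau)\theta+t)$. Along the first path, the restriction to $t=0$ is already a submersion. Along the second, the map is a composition of submersions.

(b) Choose a smooth right inverse $s\mapsto(G(x)s,L(x)s)$ of the derivative of $\Pi$ at $(x,0)$. Consider the faithful map
$$(x,s)\mapsto\big(\Pi(x,L(x)s),\ x-G(x)s\big).$$
A vector $(\dot x,\dot s)$ in the kernel of its derivative at $(x,0)$ has $\dot x=G\dot s$. The first component then gives $\dot s=0$. So the map is a local diffeomorphism along $C\times\{0\}$, which it embeds as a closed graph.

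As in the tubular neighbourhood theorem, it is therefore an open embedding on $\{|s|<\epsilon(x)\}$ for some smooth positive $\epsilon$. Substituting $\epsilon(x)s/\sqrt{1+|s|^2}$ for $s$ gives $\alpha$.

Its first component has the form $\Pi(x,\psi(x,s))$, with $\psi(x,0)=0$. The paths $\Pi(x,\psi+\tau t)$ and $\Pi(x,(1-\tau)\psi+t)$ join it to $\Pi$. $\square$

The key step is that a path of links, however many auxiliary variables it uses, can be realized by embeddings using only $\dim C$ additional variables.

**Lemma 5.8** *Let $c=\dim C$, and let $e$ be a faithful open embedding of $C\times\mathbb R^a$ into itself with $[e]\sim\mathrm{id}_C$. Then $e\times\mathrm{id}_{\mathbb R^c}$ is extendable.*

**Proof:** Write $e=(\pi,\theta)$. Precompose $e\times\mathrm{id}$ with $(x,s,w)\mapsto(x,s,x+w)$, and postcompose it with $(x,s,w)\mapsto(x,s-\theta(w,0),w)$. Both are faithful diffeomorphisms, so it suffices to treat
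$$\tilde e(x,s,w)=\big(\pi(x,s),\ \theta(x,s)-\theta(x+w,0),\ x+w\big).$$

Let $\Pi_\tau(x,s,t)$ be a path of links with $\Pi_0=\pi(x,s)$ and $\Pi_1=x$. Let $J_\tau(x)$ be its derivative at $(x,0,0)$, and put $J_\tau^+=J_\tau'(J_\tau J_\tau')^{-1}$. For $u=(s,w)$ define
$$T_0u=(-w,s,0),\qquad T_\tau=T_0+J_\tau^+(J_0-J_\tau)T_0,\qquad H(x)u=D\theta(x,0)(-w,s).$$
Then $J_\tau T_\tau=J_0T_0$. Let $G_\tau$ consist of the first $c$ rows of $T_\tau$, and $L_\tau$ of the remaining rows. Define faithful maps
$$e_\tau(x,u)=\big(\Pi_\tau(x,L_\tau(x)u),\ H(x)u,\ x-G_\tau(x)u\big).$$

The last component shows that each $e_\tau$ is injective on $\{u=0\}$. It is also nonsingular there. Indeed, a kernel vector $(\dot x,\dot u)$ satisfies $\dot x=G_\tau\dot u$, and hence
$$J_0T_0\dot u=J_\tau T_\tau\dot u=0,\qquad H\dot u=0.$$
These equations say that $De(x,0)(-\dot w,\dot s)=0$. Thus $\dot u=0$ and $\dot x=0$.

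The map $e_1$ has first component $x$, and is affine and nonsingular in $u$. It is therefore a faithful diffeomorphism. The maps $e_0$ and $\tilde e$ differ only in their middle components, which have the same values and derivatives on $\{u=0\}$. Linear interpolation between them thus preserves faithfulness, as well as injectivity and nonsingularity on $\{u=0\}$. Altogether we have a smooth path $E_\tau$ from $e_1$ to $\tilde e$ with these three properties.

Let $K$ be compact, and let $O\supset K$ be a bounded open set. Put $\sigma_\lambda(x,u)=(x,\lambda u)$. By compactness, there is an $\epsilon\in(0,1)$ such that every $E_\tau\sigma_\epsilon$ is an open embedding on $O$. Follow the path $E_\tau\sigma_\epsilon$ by the path $\tilde e\sigma_\lambda$, $\epsilon\le\lambda\le1$. This joins the diffeomorphism $e_1\sigma_\epsilon$ to $\tilde e$ through faithful open embeddings of $O$. Lemma 5.5 completes the proof. $\square$

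**Proof of Proposition 3.3:** By Lemma 5.7(b) there are faithful open embeddings
$$\alpha:A\times\mathbb R^j\to B\times\mathbb R^d,\qquad \beta:B\times\mathbb R^d\to A\times\mathbb R^j,$$
with $[\alpha]\sim[\eta]$ and $[\beta]\sim[\eta^{-1}]$. By Lemma 5.7(a),
$$[\beta\alpha]\sim[\eta^{-1}]*[\eta]\sim[\eta^{-1}\eta]\sim\mathrm{id}_A,$$
and likewise $[\alpha\beta]\sim\mathrm{id}_B$.

Lemma 5.8 shows that $\beta\alpha\times\mathrm{id}_{\mathbb R^d}$ and $\alpha\beta\times\mathrm{id}_{\mathbb R^j}$ are extendable. Since $j\le d$, so is $\alpha\beta\times\mathrm{id}_{\mathbb R^d}$. Applying Lemma 5.6 to $\alpha\times\mathrm{id}_{\mathbb R^d}$ and $\beta\times\mathrm{id}_{\mathbb R^d}$ gives a faithful diffeomorphism $A\times\mathbb R^{j+d}\to B\times\mathbb R^{2d}$. By Lemma 5.1, $\delta_{d+j}\le j$. $\square$

## References

Chiaromonte, F. and Cook, R. D. (1997). On foundations of regression graphics. Technical Report 616, School of Statistics, University of Minnesota.

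Cook, R. D. (1994). On the interpretation of regression plots. *J. Amer. Statist. Assoc.* 89.

Dupont, E., Doucet, A. and Teh, Y. W. (2019). Augmented neural ODEs. *NeurIPS* 32.

Federer, H. (1969). *Geometric Measure Theory*. Springer.

Hochster, M. (1972). Nonuniqueness of coefficient rings in a polynomial ring. *Proc. Amer. Math. Soc.* 34.

James, I. M. (1976). *The Topology of Stiefel Manifolds*. Cambridge University Press.

Kervaire, M. (1957). Relative characteristic classes. *Amer. J. Math.* 79.

Kervaire, M. (1969). Smooth homology spheres and their fundamental groups. *Trans. Amer. Math. Soc.* 144.

Lee, K.-Y., Li, B. and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: formulation and estimation. *Ann. Statist.* 41.

Mazur, B. (1961a). A note on some contractible 4-manifolds. *Ann. of Math.* 73.

Mazur, B. (1961b). Stable equivalence of differentiable manifolds. *Bull. Amer. Math. Soc.* 67.

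McMillan, D. R. (1961). Cartesian products of contractible open manifolds. *Bull. Amer. Math. Soc.* 67.

Meigniez, G. (2002). Submersions, fibrations and bundles. *Trans. Amer. Math. Soc.* 354.

Poloni, P.-M. (2015). A note on the stable equivalence problem. *J. Math. Soc. Japan* 67.

Raynaud, M. (1968). Modules projectifs universels. *Invent. Math.* 6.

Stallings, J. (1962). The piecewise-linear structure of Euclidean space. *Proc. Cambridge Philos. Soc.* 58.

Verdière, R., Prieur, C. and Zahm, O. (2025). Diffeomorphism-based feature learning using Poincaré inequalities on augmented input space. *J. Mach. Learn. Res.* 26.

Wang, T., Guo, X., Zhu, L. and Xu, P. (2014). Transformed sufficient dimension reduction. *Biometrika* 101.

Whitehead, J. H. C. (1935). A certain open manifold whose group is unity. *Quart. J. Math.* 6.

Zhang, G., Zhang, J. and Hinkle, J. (2019). Learning nonlinear level sets for dimensionality reduction in function approximation. *NeurIPS* 32.
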